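# Entropy-like Proximal Point Algorithms for Quasiconvex Programming in Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the interior proximal method with an entropy-like distance of order $p\in\{1,2\}$ on the nonnegative cone of $L^p(\mu)$. The objective is locally Lipschitz, quasiconvex and bounded below, the kernel satisfies two explicit inequalities, and the parameters satisfy $\sum_k1/\lambda_k=\infty$. We prove that every generated sequence either is minimizing or converges, in norm and almost everywhere, to a point where the Clarke subdifferential contains zero. For $p=2$, if a solution exists, the sequence converges weakly to a stationary point. This extends the theorems of Brito, Oliveira, Lopes and da Cruz Neto from $\mathbb R^n$ to cones with empty interior, and weakens their conditions for optimality. If $\mu$ is not purely atomic, the two inequalities cannot be relaxed: for every other kernel there are a solvable smooth convex problem and parameters tending to zero for which the iterates tend to infinity.

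**Keywords:** Interior proximal methods, entropy-like distance, quasiconvex programming, Lebesgue spaces.

## 1 Introduction

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, let $p\in\{1,2\}$ and let $X=L^p(\mu)$. Our subject is the problem

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\in X,\ \ x\ge0\ \text{a.e.},\tag{1.1}
$$

with $f$ quasiconvex on the feasible set. The counting measure on $n$ points gives the nonnegative orthant of $\mathbb R^n$. Other measures arise when the unknown is a density, an intensity or a control. Typical objectives are the ratio of a convex functional to a positive affine one, and an increasing transform of a convex misfit.

The proximal point method of Martinet [18] and Rockafellar [21] regularizes each step by a squared norm. Its interior versions [2, 23] use instead

$$
d_\varphi(x,y):=\int_\Omega y^p\,\varphi\!\left(\frac xy\right)d\mu,\tag{1.2}
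$$

where the convex kernel $\varphi$ keeps the iterates positive. With parameters $\lambda_k>0$, the iteration is

$$
x^0>0,\qquad x^{k+1}\in\arg\min_{x\ge0}\{f(x)+\lambda_kd_\varphi(x,x^k)\}.\tag{1.3}
$$

Brito, Oliveira, Lopes and da Cruz Neto [7] analyzed (1.3) in $\mathbb R^n$, calling it A1 for $p=1$ and A2 for $p=2$. They take $f$ continuously differentiable, quasiconvex and bounded below, $\{\lambda_k\}$ bounded, and $\varphi$ in one of two classes $\Phi_1,\Phi_2$. Their Theorem 4.1 gives convergence to a stationary point $\bar x$, provided some feasible point lies below all the values $f(x^k)$. Their Theorem 4.2 shows that $\bar x$ is a solution if $\nabla f(\bar x)\ne0$ or $\lambda_k\to0$. Related results appear in [1, 11, 17, 19]. Locally Lipschitz objectives and inexact steps are treated in [20], and Bregman methods under Łojasiewicz-type conditions in [8]. All these works are finite-dimensional.

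In infinite dimensions, quasiconvex objectives have been studied with quadratic regularization [12, 15], and entropic methods for convex objectives [9, 14]. The barrier methods of [3] assume an ordering cone with nonempty interior. We know of no counterpart of the theorems of [7] for (P). There are two obstacles. Bounded sequences have at best weak cluster points, and stationarity does not pass to weak limits. Moreover, the feasible cone contains no ball, so the known norm convergence of sequences that are Fejér monotone with respect to a ball [5, Chapter 5] does not apply.

We overcome both by using the order of $X$. If the sequence is not minimizing, the positive part of a ball suffices to make its downward moves summable, and monotone convergence then replaces compactness. Under the assumptions in the abstract, this gives for both algorithms an alternative: the sequence is minimizing, or it converges in norm to a critical point (Theorem 4.1). For A2 we deduce the full conclusion of [7] in every $L^2(\mu)$, with weak convergence (Theorem 4.2). We also obtain optimality tests that are weaker than those of [7] even in $\mathbb R^n$ (Theorem 4.3). For instance, every limit of A1 on the boundary of the orthant is a solution.

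We then determine the kernels for which Theorem 4.2 holds. If $\mu$ is not purely atomic, its boundedness statement holds for all data exactly when $\varphi$ satisfies (2.2) below. Weak convergence holds for all data exactly when, in addition, $p=2$ (Theorem 4.4). In $\mathbb R^n$, condition (2.2) characterizes the kernels that admit a bound on the iterates independent of $n$ (Corollary 4.1). The examples behind these converses use $\lambda_k\to0$. We do not treat the Bregman algorithm A3 of [7].

Section 2 collects definitions and inequalities for the kernels. Section 3 presents the algorithms and their basic properties. The main results are proved in Section 4, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the norm of $X$, and $\|\cdot\|_*$ is that of $X^*$, which is $L^\infty$ for $p=1$ and $L^2$ for $p=2$. We write $\langle w,x\rangle=\int wx\,d\mu$ and $w^\pm=\max\{\pm w,0\}$. The sets $X_+$ and $X_{++}$ consist of the functions in $X$ that are nonnegative, respectively positive, almost everywhere. Inequalities between functions hold almost everywhere. A weak cluster point is the weak limit of a subsequence. Finally, $f_*:=\inf_{X_+}f$.

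## 2 Preliminary

**Definition 2.1** *A function $f$ is quasiconvex on $X_+$ if $f((1-s)x+sy)\le\max\{f(x),f(y)\}$ for all $x,y\in X_+$ and $s\in[0,1]$.*

If such a function is continuous, its sublevel sets in $X_+$ are closed and convex. It is therefore weakly lower semicontinuous on $X_+$.

For $f$ Lipschitz near $x$ with constant $L$, the Clarke derivative and subdifferential are

$$
f^\circ(x;v)=\limsup_{y\to x,\ s\downarrow0}\frac{f(y+sv)-f(y)}s,\qquad
\partial f(x)=\{\zeta\in X^*:\langle\zeta,\cdot\rangle\le f^\circ(x;\cdot)\}.
$$

The function $f^\circ$ is upper semicontinuous in $(x,v)$ and $L$-Lipschitz in $v$. If $f$ is continuously differentiable, then $\partial f(x)=\{\nabla f(x)\}$. See [10, Chapter 2].

**Definition 2.2** *A point $\bar x\in X_+$ is stationary for (P) if $f^\circ(\bar x;x-\bar x)\ge0$ for all $x\in X_+$. It is critical if $0\in\partial f(\bar x)$.*

Solutions and critical points are stationary. For continuously differentiable $f$, stationarity means $\nabla f(\bar x)\ge0$ and $\bar x\,\nabla f(\bar x)=0$.

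Let $\Phi$ be the class of closed convex functions $\varphi:[0,\infty)\to[0,\infty]$ that are strictly convex and of class $C^2$ on $(0,\infty)$ and satisfy

$$
\varphi(1)=\varphi'(1)=0,\qquad\varphi''(1)=1,\qquad\lim_{t\downarrow0}\varphi'(t)=-\infty.
$$

The normalization $\varphi''(1)=1$ only rescales $\lambda_k$. Put $\theta(t)=\log t$ if $p=1$ and $\theta(t)=t-1$ if $p=2$, and define

$$
h(t):=\int_1^t\theta(s)\,ds,\qquad H(z,y):=\int_\Omega y^p\,h\!\left(\frac zy\right)d\mu\qquad(z\in X_+,\ y\in X_{++}).\tag{2.1}
$$

Thus $H$ is the Kullback–Leibler divergence for $p=1$, and $H(z,y)=\frac12\|z-y\|^2$ for $p=2$.

**Definition 2.3** *The class $\Gamma_p$ consists of the kernels $\varphi\in\Phi$ such that*

$$
\frac{t^p-1}{pt}\le\varphi'(t)\le\theta(t)\qquad\text{for all }t>0.\tag{2.2}
$$

Up to normalization, $\Gamma_1$ is the class $\Phi_1$ of [7]. The members of $\Phi_2$ have the form $(1-\nu)\psi(t)+\frac\nu2(t-1)^2$, with $\frac12<\nu<1$ and $1-1/t\le\psi'(t)\le t-1$. They belong to $\Gamma_2$, because $(t^2-1)/(2t)$ is the average of $1-1/t$ and $t-1$. For the logarithmic-quadratic kernel, where $\psi(t)=t-1-\log t$, we have

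$$
\varphi'(t)-\frac{t^2-1}{2t}=\Big(\nu-\frac12\Big)\frac{(t-1)^2}t.
$$

So this kernel, with $0<\nu<1$, lies in $\Gamma_2$ exactly when $\nu\ge\frac12$.

Part (ii) of the next lemma is the three-point inequality of [23] and [2]; see also [22].

**Lemma 2.1** *Let $\varphi\in\Gamma_p$, $x,y\in X_{++}$, $z\in X_+$ and $w=y^{p-1}\varphi'(x/y)$. Then:*

(i) $w\le\theta(x)-\theta(y)$;

(ii) $x^ph(z/x)+w(z-x)\le y^ph(z/y)$;

(iii) $\|x\|^p\le2^p\|z\|^p+8H(z,x)$;

(iv) $d_\varphi((1-s)z+sx,y)\le d_\varphi(x,y)+H(z,y)+\|y\|^p\log(1/s)$ *for* $0<s<1$.

**Proof:** The upper bound in (2.2) gives (i), since $y^{p-1}\theta(x/y)=\theta(x)-\theta(y)$. The lower bound gives $wx\ge(x^p-y^p)/p$. Now (ii) follows from the identity

$$
y^ph(z/y)-x^ph(z/x)=z(\theta(x)-\theta(y))-\frac{x^p-y^p}p.
$$

For (iii), observe that $h(z/x)\ge h(1/2)\ge1/8$ on the set $\{x\ge2z\}$.

For (iv), put $t=x/y$, $a=z/y$ and $u=(1-s)a+st$. If $u\ge1$, then $u\le t$ or $u\le a$. Hence $\varphi(u)\le\varphi(t)$ or $\varphi(u)\le\varphi(a)\le h(a)$. If $u<1$, then $\varphi(u)\le\varphi(st)\le\varphi(t)+\log(1/s)$, because (2.2) gives $\varphi'(\tau)\ge-1/\tau$ for all $\tau>0$. Multiply by $y^p$ and integrate. $\square$

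## 3 Algorithm

Fix $\varphi\in\Phi$ and positive numbers $\lambda_k$.

**Initialization:** Choose $x^0\in X_{++}$.

**Iterative step:** Choose a minimizer $x^{k+1}$ of $f+\lambda_kd_\varphi(\cdot,x^k)$ over $X_+$.

**Algorithm A1** is this scheme with $p=1$.

**Algorithm A2** is this scheme with $p=2$.

We use two assumptions.

**(H1)** $f_*>-\infty$.

**(H2)** $f$ is locally Lipschitz on an open set containing $X_+$, and quasiconvex on $X_+$.

With each step we associate the function

$$
w^k:=(x^k)^{p-1}\varphi'\!\left(\frac{x^{k+1}}{x^k}\right).\tag{3.1}
$$

**Proposition 3.1** *Assume (H1), (H2), $\varphi\in\Gamma_p$ and $x^k\in X_{++}$.*

(i) *A minimizer $x^{k+1}$ exists if $p=2$, or if $\dim X<\infty$, or if $\varphi(t)/t\to\infty$ as $t\to\infty$.*

(ii) *Every minimizer satisfies $x^{k+1}\in X_{++}$, $f(x^{k+1})\le f(x^k)$, $w^k\in X^*$ and $-\lambda_kw^k\in\partial f(x^{k+1})$.*

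(iii) *If $z\in X_+$, $H(z,x^k)<\infty$ and $f(z)\le f(x^{k+1})$, then*

$$
0\le\langle w^k,z-x^{k+1}\rangle\le H(z,x^k)-H(z,x^{k+1}).\tag{3.2}
$$

**Proof:** Write $y=x^k$, $x=x^{k+1}$, $w=w^k$ and $\lambda=\lambda_k$.

(i) The function $d_\varphi(\cdot,y)$ is convex, and it is lower semicontinuous by Fatou's lemma. So the objective of the subproblem is weakly lower semicontinuous. By (H1), it suffices to show that the sublevel sets of $d_\varphi(\cdot,y)$ are weakly compact.

Integrating the lower bound in (2.2) gives $\varphi(t)\ge t^p/8-C$ for a constant $C$. These sets are therefore bounded, which settles the first two cases. In the remaining case $p=1$. On a sublevel set, the ratios $u/y$ are then uniformly integrable for the finite measure $y\,d\mu$, by the criterion of de la Vallée Poussin. The Dunford–Pettis theorem applies.

(ii) Comparison with $y$ gives $f(x)+\lambda d_\varphi(x,y)\le f(y)$. Suppose that $x$ vanishes on a set $N$ of positive measure. Then $\varphi(0)<\infty$ and $(\varphi(s)-\varphi(0))/s\to-\infty$ as $s\downarrow0$. Replacing $x$ by $x+sy1_N$ changes $f$ by $O(s)$, so it lowers the objective for small $s$. This contradiction shows that $x\in X_{++}$.

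Let $V$ consist of the functions $v$ such that, for some $M$, we have $|v|\le My$ and $v=0$ outside $\{1/M\le x/y\le M\}$. This subspace is dense in $X$. For $v\in V$, the point $x+sv$ is feasible for small $|s|$, and $s\mapsto d_\varphi(x+sv,y)$ has derivative $\int wv\,d\mu$ at $0$. Minimality gives

$$
-\lambda\int wv\,d\mu\le f^\circ(x;v)\le L\|v\|,
$$

where $L$ is a Lipschitz constant of $f$ near $x$. By truncation and monotone convergence, $\lambda\int|wu|\,d\mu\le L\|u\|$ for every $u\in X$. Thus $w\in X^*$, and $-\lambda w\in\partial f(x)$ by density.

(iii) Put $x_s=x+s(z-x)$ for $0<s\le\frac12$. Quasiconvexity gives $f(x_s)\le f(x)$, and so $d_\varphi(x_s,y)\ge d_\varphi(x,y)$. The quotients

$$
y^p\,\frac{\varphi(x_s/y)-\varphi(x/y)}s
$$

decrease to $w(z-x)$ as $s\downarrow0$. They are integrable by Lemma 2.1(iv). Monotone convergence gives the first inequality in (3.2). The second is the integral of Lemma 2.1(ii). $\square$

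Part (i) covers A2, the finite-dimensional algorithms, and A1 with the Kullback–Leibler kernel. For A1 in infinite dimensions with a kernel of linear growth, our results concern those runs in which every subproblem has a minimizer.

The next proposition goes in the opposite direction: it produces an objective from a prescribed sequence. Smooth convex interpolation is used for a similar purpose, in the plane, in [6].

**Proposition 3.2** *Let $\varphi\in\Phi$, $z\in X_+$ and $\{x^k\}\subset X_{++}$. Suppose that each ratio $x^{k+1}/x^k$ takes finitely many values, and that for every $k$*

$$
\delta_k:=\inf\big\{\langle w^k,y-x^{k+1}\rangle:\ y\in\{z,x^{k+2},x^{k+3},\dots\}\big\}>0.\tag{3.3}
$$

*Then there are parameters $\lambda_k\to0$ and a convex, Lipschitz, continuously Fréchet differentiable $f:X\to[0,\infty)$ with $f(z)=0$, such that $x^{k+1}$ is the unique minimizer in (1.3) for every $k$.*

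**Proof:** Put $\eta_k=\lambda_k\delta_k/4$ and $\ell_k(x)=2\eta_k-\lambda_k\langle w^k,x-x^{k+1}\rangle$. Then $\ell_k(x^{k+1})=2\eta_k$, while $\ell_k\le-2\eta_k$ at $z,x^{k+2},x^{k+3},\dots$. Both $\eta_k$ and $\ell_k$ are proportional to $\lambda_k$. We can therefore choose $\lambda_k>0$ recursively so that

$$
\lambda_k+\eta_k+|\ell_k(0)|+\lambda_k\|w^k\|_*\le2^{-k},\qquad\ell_k(x^{i+1})+\eta_k\le\eta_i\quad(i<k).
$$

The set $\Delta$ of nonnegative sequences $\pi$ with $\sum_k\pi_k\le1$ is convex and compact in the product topology. Define

$$
f(x):=\max_{\pi\in\Delta}\ \sum_{k\ge0}\big[\pi_k\ell_k(x)+\eta_k\pi_k(1-\pi_k)\big].
$$

Clearly $f$ is convex and nonnegative. The series is jointly continuous in $(x,\pi)$ and strictly concave in $\pi$. Its maximizer $\pi(x)$ is thus unique and continuous in $x$. Hence $G(x)=-\sum_k\pi_k(x)\lambda_kw^k$ is a bounded, norm-continuous selection of subgradients of $f$. From

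$$
0\le f(y)-f(x)-\langle G(x),y-x\rangle\le\langle G(y)-G(x),y-x\rangle
$$

we see that $f$ is continuously Fréchet differentiable, with $\nabla f=G$.

At $x=z$ and $\pi=0$, all partial derivatives in $\pi$ are negative, so $f(z)=0$. Now take $x=x^{k+1}$ and let $\pi$ be the $k$th unit vector. The $k$th partial derivative equals $\eta_k>0$, and every other one equals $\ell_i(x^{k+1})+\eta_i\le\eta_k$. This vector is therefore the maximizer, and $\nabla f(x^{k+1})=-\lambda_kw^k$. Finally, strict convexity of $\varphi$ gives

$$
d_\varphi(x,x^k)>d_\varphi(x^{k+1},x^k)+\langle w^k,x-x^{k+1}\rangle\qquad(x\in X_+,\ x\ne x^{k+1}).
$$

Together with the convexity of $f$, this proves the last claim. $\square$

## 4 Convergence Analysis

Up to and including Theorem 4.3, we assume (H1), (H2) and $\varphi\in\Gamma_p$, and $\{x^k\}$ is generated by A1 or A2. We write $f_\infty:=\lim_kf(x^k)$, and call the sequence *minimizing* if $f_\infty=f_*$.

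Testing a step against a ball inside a sublevel set is a familiar device in quasiconvex minimization; see [16]. Here only the positive part of a ball is available, and it controls one sign of $w^k$.

**Lemma 4.1** *Let $z\in X_+$ with $H(z,x^0)<\infty$, let $\varepsilon>0$ and $N\ge1$. Suppose that $f(z+e)\le f(x^N)$ for all $e\in X_+$ with $\|e\|\le\varepsilon$. Then*

$$
\varepsilon\sum_{k<N}\|(w^k)^-\|_*\le H(z,x^0).\tag{4.1}
$$

**Proof:** By (3.2), $H(z,x^k)\le H(z,x^0)$ for $k\le N$. Fix $k<N$, and let $\|e\|\le\varepsilon$ and $0\le e\le Mx^k$ for some $M$. Then $H(z+e,x^k)<\infty$. For $p=1$ this follows from $h(a+b)\le h(a)+h(b)+(a+b)\log2$, and for $p=2$ it is obvious.

Apply the first inequality in (3.2) to $z+e$ and the second to $z$:

$$
\langle-w^k,e\rangle\le\langle w^k,z-x^{k+1}\rangle\le H(z,x^k)-H(z,x^{k+1}).
$$

Since $x^k>0$, these functions $e$ are dense in $\{e\in X_+:\|e\|\le\varepsilon\}$. The supremum of the left side is therefore $\varepsilon\|(w^k)^-\|_*$. Sum over $k$. $\square$

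Our first theorem needs neither a solution nor a bounded sublevel set.

**Theorem 4.1** *Either $\{x^k\}$ is minimizing, or all of the following hold:*

(i) *$\sum_k\|(w^k)^-\|_*<\infty$, and $\{x^k\}$ converges in norm and almost everywhere to some $\bar x\in X_+$;*

(ii) *if $p=1$, there is $c>0$ such that $x^k\ge cx^0$ for all $k$;*

(iii) *$\inf_k\lambda_k>0$;*

(iv) *if $\sum_k1/\lambda_k=\infty$, then $0\in\partial f(\bar x)$.*

**Proof:** Suppose that $f(z_0)<f_\infty$ for some $z_0\in X_+$. The functions $\min\{z_0,Mx^0\}$ converge to $z_0$ in norm as $M\to\infty$. One of them, say $z$, satisfies $f(z)<f_\infty$, and $H(z,x^0)<\infty$. By continuity, there are $\varepsilon,\delta>0$ such that

$$
f(u)\le f_\infty-\delta\qquad\text{whenever }u\in X_+,\ \|u-z\|\le\varepsilon.\tag{4.2}
$$

By (3.2) and Lemma 2.1(iii), $H(z,x^k)\le H(z,x^0)$ and $\{x^k\}$ is bounded.

(i) and (ii). Lemma 4.1 applies for every $N$, so $\sum_k\|(w^k)^-\|_*<\infty$. Hence $v^k:=\sum_{i<k}(w^i)^-$ increases to some $v\in X^*$, in norm and almost everywhere. Lemma 2.1(i) gives

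$$
\theta(x^{k+1})+v^{k+1}\ge\theta(x^k)+v^k+(w^k)^+.\tag{4.3}
$$

Put $u^k=x^ke^{v^k}$ if $p=1$, and $u^k=x^k+v^k$ if $p=2$. This sequence is nonnegative, nondecreasing by (4.3), and bounded in $X$. By monotone convergence, it converges in norm and almost everywhere. The same is then true of $\{x^k\}$. For $p=1$, the inequality $u^k\ge u^0$ gives $x^k\ge e^{-\|v\|_*}x^0$.

(iii) Choose $s\in(0,1)$ with $s\sup_k\|x^k-z\|\le\varepsilon$, and put $y^k=(1-s)z+sx^k$. By Lemma 2.1(iv) with $x=y=x^k$, the numbers $d_\varphi(y^k,x^k)$ are bounded by some $C>0$. Minimality of $x^{k+1}$ and (4.2) give

$$
f_\infty\le f(x^{k+1})\le f(y^k)+\lambda_kd_\varphi(y^k,x^k)\le f_\infty-\delta+C\lambda_k.
$$

Thus $\lambda_k\ge\delta/C$.

(iv) Summing (4.3) and using the pointwise convergence, we find $\sum_k(w^k)^+<\infty$ almost everywhere. So $W:=\sum_k|w^k|$ is finite almost everywhere. As $\mu$ is $\sigma$-finite, the functions $u\in X$ with $\int W|u|\,d\mu<\infty$ are dense in $X$.

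For such a function, $\sum_k|\langle w^k,u\rangle|<\infty$. Since $\sum_k1/\lambda_k=\infty$, we have $\lambda_k\langle w^k,u\rangle\to0$ along a subsequence. By Proposition 3.1(ii),

$$
f^\circ(x^{k+1};u)\ge-\lambda_k\langle w^k,u\rangle.
$$

Norm convergence of $\{x^k\}$ and upper semicontinuity of $f^\circ$ now give $f^\circ(\bar x;u)\ge0$. By density this holds for all $u\in X$, which means $0\in\partial f(\bar x)$. $\square$

We can now extend Theorem 4.1 of [7]. Let

$$
U:=\{z\in X_+:\ f(z)\le f_\infty,\ H(z,x^0)<\infty\}.
$$

If $p=2$ or $\dim X<\infty$, the second condition is automatic, so $U$ contains every solution. In $\mathbb R^n$ it contains the set $U$ of [7].

**Theorem 4.2** *Suppose that $U\ne\emptyset$ and $\sum_k1/\lambda_k=\infty$.*

(i) *The sequence $\{x^k\}$ is bounded, and each of its weak cluster points is stationary for (P).*

(ii) *If $p=2$ or $\dim X<\infty$, the sequence converges weakly to a stationary point $\bar x$. If $\bar x$ is not a solution, the convergence is in norm and $\bar x$ is critical.*

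**Proof:** (i) For $z\in U$, the sequence $H(z,x^k)$ is nonincreasing by (3.2). Lemma 2.1(iii) gives

$$
\|x^k\|^p\le2^p\|z\|^p+8H(z,x^0).\tag{4.4}
$$

Let $\bar x$ be a weak cluster point. Weak lower semicontinuity gives $f(\bar x)\le f_\infty$. If the sequence is minimizing, $\bar x$ is a solution. Otherwise Theorem 4.1 shows that $\bar x$ is the norm limit and is critical. In both cases it is stationary.

(ii) Weak cluster points exist here, and all of them lie in $U$. Let $p=2$, and let $a,b$ be two of them. Since $\|x^k-a\|^2-\|x^k-b\|^2$ converges, so does $\langle x^k,a-b\rangle$. Hence $\langle a,a-b\rangle=\langle b,a-b\rangle$, and $a=b$. This is Opial's argument.

Let $p=1$ and $\dim X<\infty$. If $x^{k_j}\to\bar x$, then $H(\bar x,x^{k_j})\to0$. Monotonicity gives $H(\bar x,x^k)\to0$, and so $x^k\to\bar x$. The remaining claims were shown in (i). $\square$

The next result extends Theorem 4.2 of [7], whose two conditions are special cases of (a) and (b).

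**Theorem 4.3** *The sequence is minimizing, and each of its weak cluster points solves (P), under any one of the following conditions:*

(a) *$\sum_k1/\lambda_k=\infty$, and some weak cluster point is not critical;*

(b) *$\inf_k\lambda_k=0$;*

(c) *$\sum_k\|(w^k)^-\|_*=\infty$;*

(d) *$p=1$, and some weak cluster point vanishes on a set of positive measure;*

(e) *the sequence does not converge in norm.*

*Moreover, if $f$ is $L$-Lipschitz on $X_+$ with $L>0$, then for every $N\ge1$ and every $z\in X_+$ with $H(z,x^0)<\infty$,*

$$
\big(f(x^N)-f(z)\big)\sum_{k<N}\|(w^k)^-\|_*\le L\,H(z,x^0).\tag{4.5}
$$

**Proof:** Each condition contradicts one of the statements (i)–(iv) of Theorem 4.1, so the sequence is minimizing. Weak cluster points are then solutions, by weak lower semicontinuity. If $f(x^N)>f(z)$, inequality (4.5) is Lemma 4.1 with $\varepsilon=(f(x^N)-f(z))/L$. Otherwise it is trivial. $\square$

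**Remark 4.1** The two conditions on the parameters are sharp, already for $X=\mathbb R$.

Suppose that $S=\sum_k1/\lambda_k<\infty$. Take $f(x)=x$ and $x^0>S$. Then $w^k=-1/\lambda_k$, and Lemma 2.1(i) gives $\theta(x^k)\ge\theta(x^0)-S$. The limit is positive, so it is not stationary.

Suppose that $\lambda_k\ge\lambda>0$. Take $x^0=2$ and a smooth nondecreasing $f$ with $f(0)=0$ and $f\equiv\delta$ on $[1,\infty)$, where $0<\delta<\lambda d_\varphi(1,2)$. Then $x^k=2$ for all $k$, and the sequence is not minimizing.

We now drop the assumption $\varphi\in\Gamma_p$ and prove the converse of Theorem 4.2. Call $(f,x^0,\{\lambda_k\})$ a *smooth convex instance* if:

- $f$ is convex, Lipschitz and continuously Fréchet differentiable on $X$;
- (P) has a solution $z$ with $H(z,x^0)<\infty$;
- $\lambda_k\to0$, and every subproblem has a unique minimizer.

Such an instance satisfies (H1), (H2), $U\ne\emptyset$ and $\sum_k1/\lambda_k=\infty$.

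**Theorem 4.4** *Suppose that $\mu$ is not purely atomic, and let $\varphi\in\Phi$.*

(i) *If $\varphi\notin\Gamma_p$, there is a smooth convex instance with $\|x^k\|\to\infty$.*

(ii) *For every $\varphi$, there is a smooth convex instance for which $\{x^k\}$ does not converge in norm and, if $p=1$, does not converge weakly.*

*Consequently, on such a space, conclusion (i) of Theorem 4.2 holds for all data satisfying (H1), (H2), $U\ne\emptyset$ and $\sum_k1/\lambda_k=\infty$ if and only if $\varphi\in\Gamma_p$. Weak convergence holds for all such data if and only if $p=2$ and $\varphi\in\Gamma_2$.*

The proof passes a displacement from one direction to the next, as in the examples of weak but not strong convergence in [4, 13]. Part (ii) adapts that idea to (1.2). Part (i) needs an additional mechanism: a violation of (2.2) makes every passage produce a surplus, which we store in a component that grows without bound.

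**Proof:** Fix disjoint sets $A,C,D$ of finite positive measure, with $A$ nonatomic. We construct $z$ and $\{x^k\}$ satisfying (3.3), and then apply Proposition 3.2.

*Step 1: loops.* For a base value $b>0$, define the *cost* of a move $s\to s'$ and an energy by

$$
c(s,s'):=s^{p-1}\varphi'(s'/s)(s'-b),\qquad E(s):=\int_b^su^{p-2}(u-b)\,du.
$$

We have $\varphi'(t)=(t-1)(1+o(1))$ as $t\to1$. Hence the total cost of a monotone subdivision from $s$ to $s'$ tends to $E(s')-E(s)$ as its mesh tends to zero.

A *loop* is a list of positive numbers $b=s_0,s_1,\dots,s_N=b$ lying on one side of $b$, such that $|s_i-b|$ increases strictly up to some index $m$ and then decreases strictly. Let $B\subset A$ have positive measure. Let $r$ be a simple function, nonzero exactly on $B$, such that all the *states* $b+(s_i-b)r$ are positive. Put

$$
c_i:=\int_Bc\big(b+(s_{i-1}-b)r,\ b+(s_i-b)r\big)\,d\mu.
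$$

Then $c_i>0$ for $i\le m$, $c_i<0$ for $m<i<N$, and $c_N=0$. We call $P=\sum_{i\le m}c_i$ the outward cost and $Q=-\sum_{i>m}c_i$ the return gain.

*Step 2: choice of the loops.* We choose $b$, a function $\xi:A\to(0,1)$ and, for each $j\ge0$, a set $B_j$, a function $r_j$ and a loop with associated numbers $P_j,Q_j$. They will satisfy:

(α) $B_j\cap B_{j+1}=\emptyset$ and $P_{j+1}<Q_j$;

(β) for the normalized measure on $B_j$, the function $\xi$ is uniform on $(0,1)$ and independent of $r_j$;

(γ) $\int_{B_j}F(\xi,r_j)\,r_l\,d\mu=0$ for all $l>j$ and all bounded Borel functions $F$.

For (i), let (2.2) fail at $t$; necessarily $t\ne1$. The inequality $c(1,t)<E(t)-E(1)$ reads

$$
t\varphi'(t)-\frac{t^p-1}p<b\,\big(\varphi'(t)-\theta(t)\big).
$$

It holds for all large $b$ if the upper bound in (2.2) fails, and for all small $b>0$ if the lower bound fails. Fix such a $b$ outside the closed interval with endpoints $1$ and $t$. Go from $b$ to $1$ in small moves, jump from $1$ to $t$, and return to $b$ in small moves. This is a loop. Its total cost is close to $E(1)+c(1,t)-E(t)$, and is therefore negative for a fine mesh. We use this loop for every $j$.

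Split $A$ into sets $A_0,A_1$ of equal measure, and put $B_j=A_{j\bmod2}$. Since these sets are nonatomic, we can choose $\xi$ and the $r_j$ to be mutually independent on each of them, with $\xi$ uniform and, on $B_j$,

$$
r_j=1\ \text{ with probability }\epsilon,\qquad r_j=-\frac\epsilon{1-\epsilon}\ \text{ with probability }1-\epsilon.
$$

Then (β) holds, and (γ) holds because $r_l$ has mean zero. For small $\epsilon$ the states are positive, and

$$
c_i=\mu(A_0)\,\epsilon\,c(s_{i-1},s_i)+O(\epsilon^2).
$$

So for small $\epsilon$ we have $P<Q$, where $P$ and $Q$ do not depend on $j$. This gives (α).

For (ii), take $b=1$, disjoint sets $B_j\subset A$ of positive measure, $r_j=1_{B_j}$, and $\xi$ uniform on each $B_j$. Define $M_j>1$ by $\mu(B_j)E(M_j)=1+2^{-j}$. Take a loop from $1$ to $M_j$ and back, so fine that $P_j$ and $Q_j$ are within $2^{-j-3}$ of $1+2^{-j}$. Then (α)–(γ) hold.

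*Step 3: the sequence on $A$.* The iterations are grouped into stages $j=0,1,\dots$. At the start of stage $j$, the iterate is in state $m$ of loop $j$ on $B_j$, and equals $b$ on the rest of $A$. During the stage, $B_j$ completes its loop while $B_{j+1}$ performs the outward part of loop $j+1$. The stage has $K+1$ iterations, scheduled as follows.

Let $c_1,\dots,c_m$ be the outward costs of loop $j+1$. A point of $B_{j+1}$ makes its $i$th move at iteration number

$$
\Big\lceil K\,\frac{c_1+\dots+c_{i-1}+c_i\xi}{P_{j+1}}\Big\rceil
$$

of the stage. If $K>P_{j+1}/\min_ic_i$, no point moves twice in one iteration. By (β), the moves in each of the first $K$ iterations have total cost exactly $P_{j+1}/K$.

Schedule the return moves $m<i<N$ of loop $j$ on $B_j$ in the same way, using $|c_i|$ and $Q_j$, and enlarging $K$ if necessary. In iteration $K+1$, all of $B_j$ makes its last move, which has cost zero. Therefore, for an iteration $k$ of stage $j$,

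$$
\gamma_k:=\int_Aw^k(b-x^{k+1})\,d\mu=
\begin{cases}(Q_j-P_{j+1})/K>0&\text{in the first }K\text{ iterations},\\[2pt]0&\text{in the last one.}\end{cases}\tag{4.6}
$$

In case (i) we use the same $K$ in all stages. We put $z=b$ on $A$.

*Step 4: the sequence outside $A$.* On $C$, put $z=0$ and $x^k=\rho_k$, where $\rho_0=1$ and $\rho_{k+1}\ge\rho_k$ is defined by

$$
\mu(C)\,\rho_k^{p-1}\varphi'(\rho_{k+1}/\rho_k)\,\rho_{k+1}=\gamma_k.\tag{4.7}
$$

This is possible because $t\varphi'(t)$ increases continuously from $0$ to $\infty$ on $[1,\infty)$. On $D$, put $z=2$ and $x^k=2-2^{-k}$. On the rest of $\Omega$, let $z$ and all the $x^k$ equal one fixed positive function in $L^p$. Each ratio $x^{k+1}/x^k$ takes finitely many values, and $H(z,x^0)<\infty$.

*Step 5: proof of (3.3).* Let iteration $k$ belong to stage $j$, and let $y\in\{z,x^{k+2},x^{k+3},\dots\}$. On $D$, the function $w^k$ is a positive constant and $y-x^{k+1}\ge2^{-k-2}$. It thus suffices to show that

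$$
\int_{A\cup C}w^k(y-x^{k+1})\,d\mu\ge0.\tag{4.8}
$$

If $y=z$, the integrals over $A$ and $C$ equal $\gamma_k$ and $-\gamma_k$, by (4.6) and (4.7).

If $y$ is an iterate, the integrand is nonnegative on $C$, since $\{\rho_k\}$ is nondecreasing. If $y$ belongs to stage $j$, it is also nonnegative on $A$, because each point moves monotonically during a stage.

Suppose finally that $y$ belongs to a stage $l>j$. On $A$ we can write

$$
y-b=a(\xi)\,r_l+a'(\xi)\,r_{l+1}
$$

with simple functions $a,a'$. Within $A$, the function $w^k$ vanishes outside $B_j\cup B_{j+1}$. On $B_i$, for $i=j,j+1$, it is a function of $(\xi,r_i)$. By (γ), the only term of $\int_Aw^k(y-b)\,d\mu$ that can be nonzero is $\int_{B_{j+1}}w^ka(\xi)r_{j+1}\,d\mu$, which occurs when $l=j+1$. This term is nonnegative, since both $w^k$ and $a(\xi)r_{j+1}$ point in the outward direction of loop $j+1$. Hence the integral over $A$ in (4.8) is at least $\gamma_k\ge0$.

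This proves (3.3). By Proposition 3.2, $\{x^k\}$ is generated by a smooth convex instance with solution $z$.

*Step 6: conclusion.* In case (i), $\gamma_k=(Q-P)/K>0$ for infinitely many $k$. If $\{\rho_k\}$ were bounded, it would converge, and the left side of (4.7) would tend to zero. Hence $\rho_k\to\infty$, and so $\|x^k\|\to\infty$.

In case (ii), the iterate at the start of stage $j$ satisfies

$$
\int_{B_j}(x^k)^p\,d\mu=\mu(B_j)M_j^p\ge\mu(B_j)E(M_j)>1,
$$

while $\mu(B_j)\to0$. So $\{(x^k)^p\}$ is not uniformly integrable. This excludes norm convergence. For $p=1$ it also excludes weak convergence, by the Dunford–Pettis theorem.

The final assertions follow from (i), (ii) and Theorem 4.2. $\square$

For example, on $L^2(0,1)$ the logarithmic-quadratic method converges weakly for all the data of Theorem 4.2 if and only if $\nu\ge\frac12$. Theorem 4.4 also has a consequence in the original setting of [7].

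**Corollary 4.1** *Let $\varphi\in\Phi$, and consider A1 or A2 on $\mathbb R^n$ with the $p$-norm. Let $f$ be convex and continuously differentiable, let $z$ be a solution, and let the parameters be bounded. The iterates admit a bound that depends only on $\varphi$, $\|z\|$, $\|x^0\|$ and $H(z,x^0)$, and in particular not on $n$, if and only if $\varphi\in\Gamma_p$.*

**Proof:** If $\varphi\in\Gamma_p$, use (4.4). Otherwise take the instance of Theorem 4.4(i) on $\Omega=(0,1)$, with the fixed function of Step 4 equal to $1$. Given $k$, the functions $z,x^0,\dots,x^k$ are constant on the cells $E_1,\dots,E_n$ of a finite partition. The map

$$
x\mapsto\sum_{i=1}^nx_i\,\mu(E_i)^{-1/p}1_{E_i}
$$

embeds $\mathbb R^n$ in $X$ and preserves the order, the norm, $d_\varphi$ and $H$. For the restriction of $f$ to this subspace, $z$ is still a solution and the first $k$ iterations are unchanged. The numbers $\|z\|$, $\|x^0\|$ and $H(z,x^0)$ do not depend on $k$, whereas $\|x^k\|\to\infty$. $\square$

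## 5 Conclusions and future work

For locally Lipschitz quasiconvex objectives that are bounded below, kernels in $\Gamma_p$ and $\sum_k1/\lambda_k=\infty$, a sequence generated by A1 or A2 is minimizing or converges in norm to a critical point. For A2, when $U\ne\emptyset$, it converges weakly to a stationary point in every $L^2(\mu)$. On spaces that are not purely atomic, the class $\Gamma_p$ in Theorem 4.2 cannot be enlarged. On those spaces, weak convergence of A2 cannot be improved to norm convergence, and A1 need not converge weakly.

Our converse results use a nonatomic part of the measure and parameters tending to zero. We leave open the exact kernel conditions in $\ell^1$ and $\ell^2$, and for parameters bounded away from zero. We also do not know for which kernels outside $\Gamma_p$ the alternative of Theorem 4.1 remains true.

## References

[1] Attouch, H. and Teboulle, M. Regularized Lotka–Volterra dynamical system as continuous proximal-like method in optimization. Journal of Optimization Theory and Applications, 121 (2004), 541–570.

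[2] Auslender, A., Teboulle, M. and Ben-Tiba, S. Interior proximal and multiplier methods based on second order homogeneous kernels. Mathematics of Operations Research, 24 (1999), 645–668.

[3] Azmi, B. and De Marchi, A. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813 (2026).

[4] Bauschke, H.H., Burke, J.V., Deutsch, F.R., Hundal, H.S. and Vanderwerff, J.D. A new proximal point iteration that converges weakly but not in norm. Proceedings of the American Mathematical Society, 133 (2005), 1829–1835.

[5] Bauschke, H.H. and Combettes, P.L. Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second edition. Springer, 2017.

[6] Bolte, J. and Pauwels, E. Curiosities and counterexamples in smooth convex optimization. Mathematical Programming, 195 (2022), 553–603.

[7] Brito, A.S., Oliveira, P.R., Lopes, J.O. and da Cruz Neto, J.X. Generalized proximal point algorithms for quasiconvex programming. Preprint.

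[8] Chen, H., Fan, J. and So, A.M.-C. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026).

[9] Chizat, L. Convergence rates of gradient methods for convex optimization in the space of measures. arXiv:2105.08368 (2021).

[10] Clarke, F.H. Optimization and Nonsmooth Analysis. Wiley, New York, 1983.

[11] Cunha, F.G.M., da Cruz Neto, J.X. and Oliveira, P.R. A proximal point algorithm with a φ-divergence for quasiconvex programming. Optimization, 59 (2010), 777–792.

[12] Goudou, X. and Munier, J. The gradient and heavy ball with friction dynamical systems: the quasiconvex case. Mathematical Programming, 116 (2009), 173–191.

[13] Güler, O. On the convergence of the proximal point algorithm for convex minimization. SIAM Journal on Control and Optimization, 29 (1991), 403–419.

[14] Keith, B., Qin, H. and Reyes Rivas, N. Analysis of Bregman proximal point for the obstacle problem. arXiv:2609.23007 (2026).

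[15] Khatibzadeh, H. and Mohebbi, V. Proximal point algorithm for quasi-convex minimization problems in metric spaces. arXiv:1611.01830 (2016).

[16] Kiwiel, K.C. Convergence and efficiency of subgradient methods for quasiconvex minimization. Mathematical Programming, 90 (2001), 1–25.

[17] Langenberg, N. and Tichatschke, R. Interior proximal methods for quasiconvex optimization. Journal of Global Optimization, 52 (2012), 641–661.

[18] Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. Revue Française d'Informatique et de Recherche Opérationnelle, 4 (1970), 154–158.

[19] Pan, S. and Chen, J.-S. Entropy-like proximal algorithms based on a second-order homogeneous distance function for quasi-convex programming. Journal of Global Optimization, 39 (2007), 555–575.

[20] Papa Quiroz, E.A., Mallma Ramirez, L. and Oliveira, P.R. An inexact proximal method for quasiconvex minimization. European Journal of Operational Research, 246 (2015), 721–729.

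[21] Rockafellar, R.T. Monotone operators and the proximal point algorithm. SIAM Journal on Control and Optimization, 14 (1976), 877–898.

[22] Silva, P.J.S. and Eckstein, J. Double-regularization proximal methods, with complementarity applications. Computational Optimization and Applications, 33 (2006), 115–156.

[23] Teboulle, M. Convergence of proximal-like algorithms. SIAM Journal on Optimization, 7 (1997), 1069–1083.
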